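\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\Zn}{\mathbb{Z}_n}

\title{A Short Proof that Games with Opacity Condition\\ are EXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite game with opacity condition, a player with imperfect information tries to become certain that the current position is secret, and a player with perfect information tries to prevent this. Maubert, Pinchinat and Bozzelli proved that deciding the existence of a deterministic winning strategy is $\EXP$-complete for each of the two players. Their lower bound for the perfectly informed player needs its own simulation of alternating Turing machines. We show that this simulation can be dropped. Adding one \emph{decoy} position per observation yields a game that the perfectly informed player wins exactly when his opponent does not win the original one, so one lower bound implies the other. We give a complete proof of the theorem, including the remaining lower bound, and the hard instances have only two observations.
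\end{abstract}

\section{Introduction}

Games with opacity condition were introduced by Maubert and Pinchinat \cite{MP09} to model a system that hides information from an active attacker. The attacker, Robert, chooses actions and receives observations. The guardian, Gerald, sees everything and chooses the successive positions. Robert wins if at some point all the positions that he considers possible are secret.

These games are not determined in general \cite{MP09}, so there are two decision problems. The \emph{opacity-violate problem} asks whether Robert has a winning strategy, and the \emph{opacity-guarantee problem} asks whether Gerald has one. The main theorem of Maubert, Pinchinat and Bozzelli \cite{MPB11} is that both are $\EXP$-complete. They take the upper bounds from \cite{MP09} and the hardness of the first problem from Reif \cite{Reif84}. Most of their work goes into the hardness of the second problem, for which they build a new simulation of alternating Turing machines.

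In this note we replace that simulation by a small change to the arena. The two problems fail to be complementary because Gerald has to commit to a position, and this restricts the observations that he can produce later. We remove the restriction by giving him, for each observation, a decoy position to which he can always move. The decoys are declared secret, so Robert loses nothing by considering them possible. Gerald can now choose the observations freely, and the game becomes a determined game of perfect information. Hence Gerald wins the new game if and only if Robert does not win the old one.

Together with Reif's theorem, which \cite{MPB11} already uses, this gives both lower bounds. To leave no part of the argument inside a citation, we also prove the hardness of the opacity-violate problem directly. We use only K\H{o}nig's lemma, the solution of finite reachability games, and the characterization of $\EXP$ by alternating polynomial space.

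Section~\ref{sec-games} fixes the definitions. Section~\ref{sec-main} proves the theorem, first the upper bounds and then the lower bounds. Section~\ref{sec-related} compares the proof with earlier ones, and Section~\ref{sec-conclusion} concludes.

\section{Games with opacity condition}
\label{sec-games}

We use the model of \cite{MPB11}. Let $\Sigma$ and $\Gamma$ be finite sets of \emph{actions} and \emph{observations}. A \emph{game with opacity condition} is a tuple $A=(V,\Delta,\obs,\act,v_0,S)$. Here $V$ is a finite set of positions, $v_0\in V$ is the initial position, and $S\subseteq V$ is the set of \emph{secrets}. The map $\obs:V\to\Gamma$ gives the observation of a position, $\act(\gamma)\subseteq\Sigma$ is the nonempty set of actions available at observation $\gamma$, and $\Delta(v,a)\subseteq V$ is the nonempty set of successors of $v$ under $a\in\Sigma$. We write $\Delta(I,a)=\bigcup_{v\in I}\Delta(v,a)$. Unused observations can be discarded, so we assume $|\Gamma|\le|V|$.

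In round $k\ge1$, Robert picks $a_k\in\act(\obs(v_{k-1}))$ and Gerald picks $v_k\in\Delta(v_{k-1},a_k)$. This produces a \emph{play} $v_0a_1v_1a_2v_2\ldots$, of which Robert sees only the \emph{trace} $a_1\obs(v_1)\,a_2\obs(v_2)\ldots$\,. It will be useful to define opacity for all sequences of this shape, including those that are not the trace of any play.

\begin{definition}
The \emph{information sets} of $\tau=a_1\gamma_1a_2\gamma_2\ldots\in(\Sigma\Gamma)^\omega$ are
\[
I_0=\{v_0\},\qquad I_k=\Delta(I_{k-1},a_k)\cap\obs^{-1}(\gamma_k)\quad(k\ge1).
\]
The sequence $\tau$ is \emph{opaque} if $I_k\nsubseteq S$ for all $k\ge0$. Gerald wins a play if its trace is opaque, and Robert wins it otherwise.
\end{definition}

Strategies are deterministic. A strategy of Robert maps each word of $(\Sigma\Gamma)^*$ to an action available at its last observation (at $\obs(v_0)$ for the empty word). A strategy of Gerald maps each play prefix, followed by an available action, to a successor position. A strategy is \emph{winning} if its owner wins every play consistent with it. This is the same as winning against every strategy of the opponent. Indeed, the prefixes of a given play have distinct lengths, and so do their traces, so the opponent's moves along that play extend to a strategy. A player \emph{wins $A$} if he has a winning strategy.

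We also use finite \emph{reachability games} of perfect information. In each round the first player makes a choice, the second player replies, and the current state and the two choices determine the next state. The first player wins if a \emph{target} state is ever visited. In such a game exactly one player has a winning strategy, and one can decide which in polynomial time \cite[Chapter~2]{GTW02}.

\section{Opacity-violate and opacity-guarantee problems}
\label{sec-main}

\begin{definition}
Given a game with opacity condition $A$, the \emph{opacity-violate problem} asks whether Robert wins $A$, and the \emph{opacity-guarantee problem} asks whether Gerald wins $A$.
\end{definition}

This section is devoted to the proof of the following theorem, whose first sentence is Theorem~2 of \cite{MPB11}.

\begin{theorem}
\label{thm-main}
The opacity-violate and opacity-guarantee problems are $\EXP$-complete under polynomial-time many-one reductions. Both remain so for games with two observations.
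\end{theorem}

\subsection{Power-set constructions for upper bounds}

We start with Robert's problem. The \emph{observation game} $\widetilde A$ is a reachability game between Robert and a new opponent, Oscar (for ``observation''). Its states are the pairs $(I,\gamma)\in2^V\times\Gamma$, and it starts at $(\{v_0\},\obs(v_0))$. At $(I,\gamma)$, Robert picks $a\in\act(\gamma)$, Oscar picks \emph{any} $\gamma'\in\Gamma$, and the next state is $(\Delta(I,a)\cap\obs^{-1}(\gamma'),\gamma')$. The targets are the states with $I\subseteq S$.

Thus the two players spell out a sequence $a_1\gamma_1a_2\gamma_2\ldots$, and Oscar wins if and only if it is opaque. In particular he loses if he empties the information set. Robert has the same strategies in $A$ and in $\widetilde A$.

\begin{lemma}
\label{lem-obs}
Robert wins $A$ if and only if he wins $\widetilde A$.
\end{lemma}

\begin{proof}
Fix a strategy $\alpha$ of Robert. The trace of a play of $A$ consistent with $\alpha$ is a play of $\widetilde A$ consistent with $\alpha$. So if $\alpha$ is winning in $\widetilde A$, it is winning in $A$.

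Suppose instead that some opaque play $\tau=a_1\gamma_1a_2\gamma_2\ldots$ of $\widetilde A$ is consistent with $\alpha$. Its information sets $I_k$ are finite and nonempty, and for $k\ge1$ each element of $I_k$ is an $a_k$-successor of an element of $I_{k-1}$. By K\H{o}nig's lemma there is an infinite sequence $v_0,v_1,\ldots$ with $v_k\in I_k\cap\Delta(v_{k-1},a_k)$ for all $k\ge1$. Since $\obs(v_k)=\gamma_k$, the sequence $v_0a_1v_1\ldots$ is a play of $A$ with trace $\tau$. It is consistent with $\alpha$ and won by Gerald, so $\alpha$ is not winning in $A$.
\end{proof}

For Gerald's problem it is enough to record the information set during the play. Let $\widehat A$ be the reachability game with states $(I,v)\in2^V\times V$, initial state $(\{v_0\},v_0)$, and targets the states with $I\subseteq S$. At $(I,v)$, the first player picks $a\in\act(\obs(v))$, the second picks $v'\in\Delta(v,a)$, and the next state is $(\Delta(I,a)\cap\obs^{-1}(\obs(v')),v')$. The moves are those of $A$, and after round $k$ the first component is $I_k$. So the winning strategies of the second player in $\widehat A$ are exactly the winning strategies of Gerald in $A$.

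Each of $\widetilde A$ and $\widehat A$ has at most $|V|\,2^{|V|}$ states, and can be built and solved in time $2^{O(|V|)}|\Sigma|^{O(1)}$. Both problems are therefore in $\EXP$.

\subsection{Matching lower bounds}

\paragraph{The opacity-violate problem.}
Let $L\in\EXP$. By \cite{CKS81}, $L$ is accepted by a one-tape alternating Turing machine $M$ that works in polynomial space. Let $Q$ be its set of states and $B$ its tape alphabet. As usual, we may assume that there is a single accepting state $q_{acc}$, and that each non-halting state has two transitions, numbered $0$ and $1$, on each symbol. For bits $r$ and $d$, let
\[
\delta(q,b,r,d)\in Q\times B\times\{-1,0,1\}
\]
be transition number $r$ from $(q,b)$ if $q$ is existential, transition number $d$ if $q$ is universal, and $(q,b,0)$ if $q$ is halting.

On input $x$ the head stays within $n$ cells, where $n\ge1$ is polynomial in $|x|$. We index these cells by $\Zn$. A configuration is a triple $C=(q,i,w)\in Q\times\Zn\times B^{\Zn}$, and $C_0$ is the initial one. If $\delta(q,w_i,r,d)=(q',b',\theta)$, let $C[r,d]=(q',i+\theta,w')$, where $w'$ is $w$ with $b'$ written in cell $i$. In the \emph{acceptance game}, which starts at $C_0$, the first player picks $r$, the second picks $d$, and play moves from $C$ to $C[r,d]$. The targets are the configurations with state $q_{acc}$. By the definition of alternation, $x\in L$ if and only if the first player wins this game.

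We now define a game with opacity condition $A_x$ over $\Sigma=B\times\{0,1\}$ and $\Gamma=\{0,1\}$, in which all actions are always available. A position stores the control state $q$, the head location $i$, a single cell $j$ with its content $c$, and the observation $e$:
\[
V=\{v_0,\bot\}\cup\bigl(Q\times\Zn\times\Zn\times B\times\{0,1\}\bigr),\qquad \obs(q,i,j,c,e)=e .
\]
We set $\obs(v_0)=\obs(\bot)=0$. The secrets are the tuples with $q=q_{acc}$. A configuration $C=(q,i,w)$ is represented by either of the sets
\[
\langle C,e\rangle=\{(q,i,j,w_j,e)\mid j\in\Zn\},\qquad e\in\{0,1\}.
\]
For every action $a$, let $\Delta(v_0,a)=\langle C_0,0\rangle$ and $\Delta(\bot,a)=\{\bot\}$. By playing $(b,r)$, Robert claims that the scanned symbol is $b$ and chooses the bit $r$. With $(q_d,b_d,\theta_d)=\delta(q,b,r,d)$, we put
\[
\Delta\bigl((q,i,j,c,e),(b,r)\bigr)=
\begin{cases}
\{(q_d,\,i+\theta_d,\,j,\,c,\,d)\mid d=0,1\} & \text{if } j\ne i,\\
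\{(q_d,\,i+\theta_d,\,j,\,b_d,\,d)\mid d=0,1\} & \text{if } j=i \text{ and } c=b,\\
\{\bot\} & \text{if } j=i \text{ and } c\ne b.
\end{cases}
\]
The game has $O(n^2)$ positions and is computable from $x$ in polynomial time.

\begin{proposition}
\label{prop-hard}
Robert wins $A_x$ if and only if $x\in L$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-obs} we may argue in the observation game. The set $I_0=\{v_0\}$ is not contained in $S$. In the first round, the reply $1$ gives the empty set and loses for Oscar, while the reply $0$ gives $\langle C_0,0\rangle$. Note that $\langle C,e\rangle\subseteq S$ if and only if the state of $C$ is $q_{acc}$.

Suppose that the current set is $\langle C,e\rangle$, with $C=(q,i,w)$, and that Robert plays $(b,r)$.
\begin{itemize}
\item If $b=w_i$, only the first two cases of $\Delta$ apply, and the reply $d$ gives the set $\langle C[r,d],d\rangle$.
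\item If $b\ne w_i$, the position with $j=i$ leads to $\bot$. By replying $0$ in this round and all later ones, Oscar keeps the non-secret position $\bot$ in every subsequent set.
\end{itemize}
If $x\in L$, Robert therefore wins by always naming the scanned symbol correctly and taking $r$ from a winning strategy of the first player in the acceptance game. If $x\notin L$, the second player has a winning strategy in the acceptance game. Oscar replies $0$ in the first round, follows that strategy as long as Robert's claims are true, and replies $0$ from the first false claim on. No information set is then contained in $S$, so Oscar wins.
\end{proof}

\paragraph{The opacity-guarantee problem.}
Let $A=(V,\Delta,\obs,\act,v_0,S)$ be any game with opacity condition. The game $A^+$ is obtained by adding a set $D=\{u_\gamma\mid\gamma\in\Gamma\}$ of new positions, the \emph{decoys}. We keep $\Sigma$, $\Gamma$, $\act$ and $v_0$, and for $v\in V$, $a\in\Sigma$ and $\gamma\in\Gamma$ we set
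\[
\obs(u_\gamma)=\gamma,\qquad
\Delta^+(v,a)=\Delta(v,a)\cup D,\qquad
\Delta^+(u_\gamma,a)=D,\qquad
S^+=S\cup D .
\]

\begin{proposition}
\label{prop-decoy}
Gerald wins $A^+$ if and only if Robert does not win $A$.
\end{proposition}

\begin{proof}
Let $\tau=a_1\gamma_1a_2\gamma_2\ldots\in(\Sigma\Gamma)^\omega$ have information sets $I_k$ in $A$ and $I_k^+$ in $A^+$. Every position leads to every decoy, and decoys lead only to decoys. So $I_0^+=I_0$ and, by induction, $I_k^+=I_k\cup\{u_{\gamma_k}\}$ for $k\ge1$. As the decoys are secret, $\tau$ is opaque in $A^+$ if and only if it is opaque in $A$. Hence the observation games of $A$ and $A^+$ have the same plays, with the same winners.

If Robert wins $A$, then he wins $A^+$ by Lemma~\ref{lem-obs} applied to both games, so Gerald does not win $A^+$. If Robert does not win $A$, then by Lemma~\ref{lem-obs} he does not win $\widetilde A$, and by determinacy Oscar has a winning strategy there. Gerald copies it in $A^+$, moving to $u_\gamma$ whenever Oscar would reply $\gamma$. This move is always legal, and every resulting trace is opaque.
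\end{proof}

By Proposition~\ref{prop-hard}, the map $x\mapsto A_x$ reduces $L$ to the opacity-violate problem. By Proposition~\ref{prop-decoy}, the map $x\mapsto A_x^+$ reduces the complement of $L$ to the opacity-guarantee problem. Both games have two observations. Since $L\in\EXP$ was arbitrary and $\EXP$ is closed under complement, Theorem~\ref{thm-main} follows.\qed

\section{Related work}
\label{sec-related}

The power-set method is due to Reif \cite{Reif84}, and the games $\widetilde A$ and $\widehat A$ are minor variants of those of \cite{MP09,MPB11}. The use of K\H{o}nig's lemma in Lemma~\ref{lem-obs} is standard; see \cite[Lemma~3.3]{CDHR07}.

Proposition~\ref{prop-hard} is also a compact version of a known argument. Reif \cite{Reif84} proved that it is $\EXP$-hard to decide whether the imperfectly informed player can force a visit to a set of target observations. This is the special case of the opacity-violate problem in which $S$ is a union of observation classes. In the detailed proof by Chatterjee, Doyen, Henzinger and Raskin \cite[Section~5]{CDHR07}, one hidden tape cell is used to check claims about the scanned symbol, and we borrow this device. Reading the whole tape from an information set is the idea of \cite{MPB11}. A reader who accepts Reif's theorem can skip the construction of $A_x$, since Proposition~\ref{prop-decoy} alone then gives the hardness of the opacity-guarantee problem.

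The simplification lies in Proposition~\ref{prop-decoy}. The decoys resemble the sink state that completes a finite automaton, but we are not aware of an earlier use of them to relate the two opacity problems. In \cite{MPB11} the two lower bounds are independent. The one for Gerald's problem spends two rounds on each machine step, uses three kinds of configuration codes and three safe positions, and treats existential and universal steps separately. Its correctness theorem is then quoted from a separate reference. Here all of that is replaced by the identity $I_k^+=I_k\cup\{u_{\gamma_k}\}$ and the determinacy of reachability games.

\section{Conclusion}
\label{sec-conclusion}

One hardness proof suffices for both opacity problems, because the complement of Robert's problem reduces to Gerald's by at most doubling the number of positions. This is compatible with the failure of determinacy in \cite{MP09}, since the reduction changes the arena. The game $A^+$ is always determined, and Gerald wins it also when neither player wins $A$.

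The reduction keeps the set of observations, which is why two observations suffice for both lower bounds. With a single observation both problems are PSPACE-complete \cite[Theorem~10]{MPB11}, so two is the least possible number unless $\mathrm{PSPACE}=\EXP$.

\end{document}
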